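\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}^{re}}
\newcommand{\kl}{\mathrm{kl}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Exact minimax risk and efficiency of U-statistics\\ up to exponential dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian and bootstrap approximations describe the error of a U-statistic in $\R^d$ when $d$ is much larger than the sample size $n$. They do not say whether another estimator could do better. We determine the minimax risk in the maximum norm, with its exact constant, for every bounded kernel of fixed order in the whole range $\log d=o(n)$. It is asymptotic to $n^{-1/2}$ times the largest expected norm of the Gaussian analogue of the H\'ajek projection, and the U-statistic attains it. This holds globally and on shrinking neighborhoods of any distribution. The relative error is uniform over kernels, and involves neither their size, nor a non-degeneracy condition, nor the dependence between coordinates. The range is optimal: both conclusions can fail when $(\log d)/n$ has any positive limit. The main tool is a Gaussian approximation of expected maxima that is valid for $\log d=o(n)$. It also shows that the jackknife multiplier bootstrap estimates the efficiency bound. For non-degenerate kernels and $\log d=o(n^{1/6})$ we further prove a convolution theorem over hyperrectangles, which gives an optimality property of bootstrap simultaneous confidence intervals.
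\end{abstract}

\section{Introduction}

Observe iid random variables $X_1,\dots,X_n$ with an unknown distribution $G$ on a measurable space $S$. Let $h:S^r\to\R^d$ be a bounded, measurable, symmetric kernel. The parameter $\theta(G)=G^rh=\int h\,dG^r$ is usually estimated by the U-statistic
\[
U_n=\binom nr^{-1}\sum_{i_1<\dots<i_r}h(X_{i_1},\dots,X_{i_r}).
\]
Sample means, sample covariance matrices and Kendall's tau matrices are of this form. Write $|\cdot|$ for the maximum norm, and define
\[
g_G(x)=r\{(\delta_x\times G^{r-1})h-\theta(G)\},\qquad \Gamma(G)=\Cov_G(g_G),\qquad \gamma(G)=\E|Y_G|,
\]
where $Y_G\sim N(0,\Gamma(G))$.

For non-degenerate kernels of order two, Chen \cite{chen} proved that $Y_G$ and three bootstrap schemes approximate the law of $\sqrt n(U_n-\theta(G))$ over hyperrectangles when $\log d=o(n^{1/7})$. No structure is imposed on $G$. He used this to build tests and tuning parameters that adapt to the dependence in the data, and showed that they can improve on union bounds and on data splitting. These are comparisons with particular competitors. The question behind them is the following: {\it when $d\gg n$, is the accuracy described by $Y_G$ the best that any procedure can achieve, and up to what dimension?}

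Our first contribution is an answer for the risk in the maximum norm. For a set $\cP$ of distributions, put $\gamma(\cP)=\sup_{G\in\cP}\gamma(G)$ and
\[
R_n(\cP)=\inf_{\hat\theta}\sup_{G\in\cP}\E_G|\hat\theta-\theta(G)|,\qquad
R_n^U(\cP)=\sup_{G\in\cP}\E_G|U_n-\theta(G)|,
\]
where the infimum is over all estimators. Let $\cP$ be the set of all distributions on $S$, or a neighborhood of a given distribution. We prove in Theorem \ref{thm:minimax} that
\begin{equation}\label{eq:main}
\log d=o(n)\quad\Longrightarrow\quad R_n(\cP)\sim R_n^U(\cP)\sim\gamma(\cP)/\sqrt n ,
\end{equation}
uniformly over all sample spaces and all non-constant kernels of order $r$. The condition $\log d=o(n)$ cannot be weakened (Proposition \ref{prop:sharp}).

Our second contribution is the approximation on which both sides of (\ref{eq:main}) rest. Gaussian approximation over hyperrectangles breaks down at $\log d\asymp n^{1/3}$ because of skewness. The usual smoothing arguments for expected maxima have errors proportional to the envelope of the kernel and to a power of $\log d$, and these can exceed the risk itself. Theorem \ref{thm:GA} instead has an error that is small relative to $\sup_G\gamma(G)$ whenever $\log d=o(n)$. To prove it we organize the coordinates into a tree, and replace the maximum by a nested soft maximum with a different temperature at each level.

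Our third contribution is a convolution theorem over hyperrectangles (Theorem \ref{thm:conv}). All our lower bounds use one prior: draw an auxiliary sample of size $N\ll n$, and reweight it by the Bayesian bootstrap. This prior is far from its center in Kullback--Leibler divergence. That is unavoidable, because a prior confined to a Kullback--Leibler ball, even one of radius $n$, can lose a factor of two.

{\it Relation to the existing literature.} The approximation theory in \cite{chen} builds on \cite{cck}. It has since been sharpened \cite{cckk,review} and extended to U-processes, to kernels depending on $n$ and to canonical kernels \cite{chenkato,imai,caihu}. These works concern the law of a given statistic.

Exact minimax and convolution theorems are classical for a fixed functional or a fixed Donsker class. See \cite{dkw,hajek,millar} and \cite[Chapter 3.11]{vw}. They pass to a limit experiment and give no uniformity in $d$. The high-dimensional efficiency bounds of \cite{jankova,koltli} concern real-valued functionals. For high-dimensional vectors, exact constants are known in particular problems, such as estimating a discrete distribution in $\ell^1$ \cite{hjw}, and rates in $\ell^\infty$ are determined up to constants in \cite{adenali,cohen}. The widths of honest simultaneous intervals for means are studied in \cite{widths}. We know of no earlier result of the form (\ref{eq:main}) for arbitrary kernels, even when $r=1$.

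Several ingredients are borrowed. The Bayesian bootstrap is due to Rubin \cite{rubin}, and Dirichlet priors have long been used in multinomial minimax problems. The Bayesian form of the convolution theorem follows \cite{klaassen}. Interpolation with a soft maximum comes from \cite{chatterjee,cck}, and control of third derivatives by second derivatives is the generalized self-concordance of \cite{bach}. Lemma \ref{lem:cover} is an entropy bound of the type found in \cite{rv}. We prove it by the boosting method used for sample compression in \cite{moran,hanneke}.

{\it Notations and definitions.} We assume $d\ge2$ and $n\ge 2r$, and set
\[
L=\log(2d),\qquad \eta=L/n,\qquad \gamma_*=\sup\nolimits_G\gamma(G),
\]
the supremum being over all distributions on $S$. Except in Proposition \ref{prop:sharp}, we assume $\eta\le1$. The Euclidean norm is $|\cdot|_2$. For a random vector $V$, $\|V\|_q=(\E|V|^q)^{1/q}$. The class of hyperrectangles in $\R^d$ is $\cA$. The variables $e_i$ are iid $N(0,1)$ and the $\varepsilon_i$ are iid random signs, all independent of everything else, and $\E_e$ integrates over the $e_i$. Constants $C$ depend only on $r$ unless stated otherwise. In asymptotic statements everything except $r$ may depend on $n$.

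\section{Gaussian and bootstrap approximations of the risk}\label{sec:GA}

Let $U_{n,i}$ be the average of those terms of $U_n$ that involve $X_i$, and put
\[
\hat g_i=r(U_{n,i}-U_n),\qquad \hat\gamma_n=\E_e\Big|n^{-1/2}\sum_{i=1}^ne_i\hat g_i\Big|.
\]
For $r=2$ the vector inside the norm is twice the jackknife Gaussian multiplier bootstrap of \cite{chen}. Define
\[
\varpi_{1,n}=\eta^{1/4}\log^{1/2}(e/\eta),\qquad \varpi_{2,n}=\eta^{1/6}\log^{1/2}(e/\eta).
\]

\begin{thm}[{\bf Main result I}: approximation of the risk for $\log d=o(n)$]\label{thm:GA}
For every distribution $F$,
\[
\Big|\sqrt n\,\E_F|U_n-\theta(F)|-\gamma(F)\Big|+\E_F|\hat\gamma_n-\gamma(F)|\le C\gamma_*\varpi_{1,n}.
\]
\end{thm}

\begin{rmk}[The role of $\gamma_*$]
The kernel enters the error only through $\gamma_*$, which by Theorem \ref{thm:minimax} measures the difficulty of the estimation problem itself. If $|h|\le1$, then $\gamma_*\le C\sqrt L$, but $\gamma_*$ may be much smaller. With a single soft maximum our argument would give an error of order $\gamma_*^{1/2}L^{1/2}n^{-1/4}$. When $\gamma_*\asymp1$, that is useful only for $L=o(\sqrt n)$.
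\end{rmk}

\section{Efficiency bounds}\label{sec:eff}

A {\it test kernel} is a measurable map $\varphi:S^q\to[-1,1]^{d'}$ with $q\le2r$ and $d'\le d^3$. For $0<\delta\le1$ it defines the neighborhood
\[
\cN(F,\varphi,\delta)=\{G:|G^q\varphi-F^q\varphi|\le\delta\}.
\]
The statistician is thus told $d'$ features of the distribution to accuracy $\delta$. The choice $\varphi=0$ gives all distributions. The bound on $d'$ is only a convention, since zero coordinates can be appended to $h$.

If $|h|\le1$, each entry of $\Gamma(G)/(2r^2)$ is the integral against $G^{2r}$ of a function with values in $[-1,1]$. We say that $\varphi$ {\it controls} $\Gamma$ if these $d^2$ functions are among its coordinates.

\subsection{Exact minimax risk}

\begin{thm}[{\bf Main result II}: exact minimax risk]\label{thm:minimax}
Let $F$ be any distribution, let $\varphi$ be a test kernel of order $q=1$, and let $\cP=\cN(F,\varphi,\delta)$. Then
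\[
(1-C\delta^{-r}\varpi_{2,n})\,\gamma(\cP)\le\sqrt n\,R_n(\cP)\le\sqrt n\,R_n^U(\cP)\le(1+C\delta^{-r}\varpi_{2,n})\,\gamma(\cP).
\]
In particular, over all distributions on $S$, both risks equal $\{1+O(\varpi_{2,n})\}\gamma_*/\sqrt n$.
\end{thm}

The radius $\delta$ may tend to zero as a power of $(\log d)/n$, and the kernel may be degenerate at $F$. The lower bound is deduced from the following statement at a single distribution.

\begin{prop}\label{prop:local}
For every $F$ and every test kernel $\varphi$,
\[
\sqrt n\,R_n\big(\cN(F,\varphi,\eta^{1/4})\big)\ge\gamma(F)-C\gamma_*\varpi_{2,n}.
\]
\end{prop}

The next result shows that the range of dimensions is optimal, and that the neighborhoods of the classical theory would not do.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $r=1$, $S=\{-1,1\}^d$ and $h(x)=x$.

(i) Let $\cP$ be the set of all distributions. If $(\log d)/n\to c\in(0,\infty)$, then
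\[
\limsup R_n(\cP)\le\sqrt{1-e^{-2c}}<\min\Big\{\liminf R_n^U(\cP),\ \lim\gamma_*/\sqrt n\Big\}.
\]

(ii) Let $F$ be uniform on $S$ and $\mathcal K=\{G:\mathrm{KL}(G\|F)\le n\}$. If $\log d/\log n\to\infty$, then $\sqrt n\,R_n(\mathcal K)\le\{1/2+o(1)\}\gamma(F)$.
\end{prop}

\subsection{Convolution theorem for hyperrectangles}

Put $\varpi_{3,n}=n^{-1/6}\log(nd)$. For $t\in[0,\infty]^d$, let $\Psi_F(t)=\Prob(|Y_{F,j}|\le t_j\text{ for all }j)$.

\begin{thm}[{\bf Main result III}: convolution theorem]\label{thm:conv}
Suppose that $|h|\le1$ and $\min_j\Gamma_{jj}(F)\ge\underline b>0$. Let $\varphi$ control $\Gamma$, and let $\cN=\cN(F,\varphi,n^{-1/3})$. There are a prior $\Pi$ on $\cN$ and a constant $C=C(r,\underline b)$ with the following properties. Here $\Prob_\Pi$ and $\E_\Pi$ refer to drawing $G$ from $\Pi$ and then the sample from $G$.

(i) For every estimator $\hat\theta$ there is a random vector $W$, independent of $Y_F$, such that
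\[
\sup_{A\in\cA}\big|\Prob_\Pi\{\sqrt n(\hat\theta-\theta(G))\in A\}-\Prob(Y_F+W\in A)\big|\le C\varpi_{3,n}.
\]

(ii) For every estimator $\hat\theta$ and all data-dependent half-widths $\hat t\in[0,\infty]^d$,
\[
\Prob_\Pi\{\sqrt n|\hat\theta_j-\theta_j(G)|\le\hat t_j\text{ for all }j\}\le\E_\Pi\Psi_F(\hat t)+C\varpi_{3,n}.
\]

(iii) The U-statistic corresponds to $W=0$: for every $G\in\cN$,
\[
\sup_{A\in\cA}\big|\Prob_G\{\sqrt n(U_n-\theta(G))\in A\}-\Prob(Y_F\in A)\big|\le C\varpi_{3,n}.
\]
\end{thm}

Call an estimator regular if the hyperrectangle probabilities of $\sqrt n(\hat\theta-\theta(G))$ vary by $o(1)$, uniformly, as $G$ ranges over $\cN$. When $\varpi_{3,n}\to0$, part (i) says that the error of a regular estimator under $F$ itself is asymptotically $Y_F$ plus independent noise. This is H\'ajek's theorem in exponential dimension.

\begin{rmk}[Scope]
We do not claim that the exponents in $\varpi_{1,n},\varpi_{2,n},\varpi_{3,n}$ are optimal. Boundedness of $h$ is natural in Theorem \ref{thm:minimax}, because the models there allow arbitrary contamination of small mass, and this makes the minimax risk of an unbounded mean infinite. Models defined by tail conditions on an unbounded kernel, which \cite{chen} allows, are not treated here.
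\end{rmk}

\section{Statistical applications}\label{sec:app}

\subsection{Rank correlation and covariance matrices}

\begin{cor}\label{cor:local}
Suppose that $|h|\le1$, that $\varphi$ controls $\Gamma$, and that $\gamma(F)\ge c\sqrt L$ for a fixed $c>0$. Let $\eta^{1/4}\le\delta\to0$ and $\cN=\cN(F,\varphi,\delta)$. Then $R_n(\cN)\sim R_n^U(\cN)\sim\gamma(F)/\sqrt n$, and $\hat\gamma_n/\gamma(F)\to1$ in probability under $F$.
\end{cor}

\begin{exmp}
Let $F$ have $p$ independent continuous coordinates, and take Kendall's kernel $h_{jk}(x,y)=\mathrm{sign}\{(x_j-y_j)(x_k-y_k)\}$ for $j<k$. Then $g_{F,jk}(x)=2(2F_j(x_j)-1)(2F_k(x_k)-1)$, so $\Gamma(F)=(4/9)\mathrm{Id}$. If $p\to\infty$ and $\log p=o(n)$, the local minimax risk is asymptotic to $(4/3)\sqrt{(\log p)/n}$.

Similarly, let $S=[-1,1]^p$, and let $F$ have independent coordinates with a fixed variance $\sigma^2>0$. The local minimax risk for the off-diagonal covariances is asymptotic to $2\sigma^2\sqrt{(\log p)/n}$. In both cases the sample matrix attains it.
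\end{exmp}

\subsection{Other norms}

\begin{cor}\label{cor:norms}
Let $h$ take values in $\R^p$ with an arbitrary norm, or in the $p\times p$ matrices with the spectral norm. Define the risks and $\gamma$ using that norm, and let $\cP$ be the set of all distributions. If $p=o(n)$, then $R_n(\cP)$ and $R_n^U(\cP)$ both equal $\{1+o(1)\}\gamma(\cP)/\sqrt n$, uniformly over kernels and norms.
\end{cor}

\subsection{Simultaneous confidence intervals}

Let $c_F(\alpha)$ be the $(1-\alpha)$-quantile of $|Y_F|$.

\begin{cor}\label{cor:bands}
In the setting of Theorem \ref{thm:conv}, fix $\underline b$ and let $\varpi_{3,n}\to0$. Suppose that the intervals $\hat\theta_j\pm\hat t/\sqrt n$ have simultaneous coverage at least $1-\alpha-o(1)$, uniformly over $\cN$. Then, for every $\alpha'\in(\alpha,1)$,
\[
\liminf\ \sup_{G\in\cN}\Prob_G\{\hat t>c_F(\alpha')\}\ge1-\alpha/\alpha'.
\]
\end{cor}

For $r=2$ and $\log^7(nd)=o(n)$, the bootstrap intervals of \cite{chen} have coverage tending to $1-\alpha$. By Theorem \ref{thm:conv}(iii), their half-widths satisfy $\Psi_F(\hat t)\to1-\alpha$ in probability. They therefore attain asymptotic equality in Theorem \ref{thm:conv}(ii): no choice of center gives intervals of these widths a higher guaranteed coverage.

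\section{Proof of the main results}

\subsection{Maximal inequalities}

For a bounded function $v:S\to\R^d$, define the seminorm
\[
w(v)=\sup\Big\{\Big\|\sum_{i=1}^ka_ie_iv(x_i)\Big\|_8:\ k\ge1,\ x_i\in S,\ |a|_2\le1\Big\}.
\]
We have $\sup_x|v(x)|\le w(v)\le C\sqrt L\sup_x|v(x)|$ and $w(v-Gv)\le Cw(v)$. By Jensen's inequality, replacing $e_i$ by $\varepsilon_i$ costs at most a factor 2. Symmetrization then gives
\begin{equation}\label{eq:type}
\E\Big|\sum_ic_iv(Z_i)\Big|\le Cw(v)(\E|c|_2^2)^{1/2}
\end{equation}
in two situations: when the $Z_i$ are fixed and the $c_i$ are independent and centered; and when the $Z_i$ are iid with $\E v(Z_i)=0$ and $c$ is independent of them.

For a kernel put $w(h)=\sup_{y\in S^{r-1}}w(h(\cdot,y))$. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
w\Big(\int h(\cdot,y)\,\nu(dy)\Big)\le w(h)\|\nu\|_{TV}
\end{equation}
for every signed measure $\nu$. We shall often use two elementary facts: the covariance under a mixture dominates the mixture of the covariances, and $\E|N(0,\Sigma)|$ is monotone in $\Sigma$.

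Fix $o\in S$. Subtracting a constant from $h$ changes none of the risks and none of the $g_G$, so we assume $h(o,\dots,o)=0$.

\begin{lem}\label{lem:width}
$w(h)\le C\gamma_*$. Consequently, $w(g_G)\le C\gamma_*$ and $w(g_G-g_{G'})\le C\gamma_*\|G-G'\|_{TV}$.
\end{lem}

\begin{proof}
Fix points $x_i$, a unit vector $a$, and $y\in S^{r-1}$. Let $Q=\sum_ia_i^2(\delta_{x_i}+\delta_o)/2$ and $G=t_0Q+\sum_{l=1}^{r-1}t_l\delta_{y_l}$, where $t$ is a probability vector with $t_0\ge1/2$. The Gaussian vector
\[
P(t)=\sum_ia_ie_i\{g_G(x_i)-g_G(o)\}
\]
has covariance at most $8\Gamma(G)$. Hence $\|P(t)\|_1\le\sqrt8\gamma_*$.

Now $P$ is a homogeneous polynomial of degree $r-1$ in $t$. Such a polynomial is determined by its values on this part of the simplex, so each coefficient is a fixed linear combination of finitely many of these values. The coefficient of $t_1\cdots t_{r-1}$ is $r!\sum_ia_ie_i\{h(x_i,y)-h(o,y)\}$, which therefore has $L^1$ norm at most $C\gamma_*$.

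Taking a single point and changing one argument at a time shows that $\sup|h|\le C\gamma_*$. We may thus add back $h(o,y)\sum_ia_ie_i$. Equivalence of the moments of Gaussian norms gives the first claim. The others follow from (\ref{eq:mink}).
\end{proof}

We now define the prior. Given $F$ and $N\ge L$, let $Z_i$ be iid from $F$, and let $\xi_i$ be iid standard exponential variables independent of them. Put
\begin{equation}\label{eq:prior}
\Xi=\sum_{i=1}^N\xi_i,\qquad \pi_i=\xi_i/\Xi,\qquad G=\sum_{i=1}^N\pi_i\delta_{Z_i}.
\end{equation}

\begin{lem}\label{lem:lin}
(i) If the $X_i$ are iid from $F$, then
\[
\|U_n-\theta(F)\|_8\le \frac{Cw(h)}{\sqrt n},\qquad
\Big\|U_n-\theta(F)-\frac1n\sum_{i=1}^ng_F(X_i)\Big\|_8\le \frac{Cw(h)\sqrt L}{n}.
\]
(ii) For $G$ in (\ref{eq:prior}),
\[
\|Gg_F\|_8+\|\theta(G)-\theta(F)\|_8\le \frac{Cw(h)}{\sqrt N},\qquad
\|\theta(G)-\theta(F)-Gg_F\|_8\le \frac{Cw(h)\sqrt L}{N}.
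\]
In particular, $\|G^q\varphi-F^q\varphi\|_8\le C\sqrt{L/N}$ for every test kernel $\varphi$.
\end{lem}

\begin{proof}
Let $\mu_i=\xi_i(\delta_{Z_i}-F)$, where for part (i) we take $\xi_i=1$ and $N=n$. For $1\le k\le r$, let
\[
D_k=\sum(\mu_{i_1}\times\dots\times\mu_{i_k}\times F^{r-k})h,
\]
summed over distinct indices at most $N$. Symmetrization gives
\begin{equation}\label{eq:first}
\Big\|\sum_{i\in I}\mu_iv\Big\|_8\le Cw(v)\sqrt N\qquad\text{for } I\subset\{1,\dots,N\}.
\end{equation}
Hence $\|D_1\|_8\le Cw(h)\sqrt N$.

Let $k\ge2$. By decoupling \cite[Theorem 3.1.1]{dlpg}, at the cost of a constant we may take the $k$ factors from independent copies $\mu^{(1)},\dots,\mu^{(k)}$ of the sequence. The decoupled sum is $\sum_i\mu_i^{(1)}v_i$, where the functions $v_i$ depend only on the other copies. For fixed $x$, apply (\ref{eq:first}) and (\ref{eq:mink}) to the sum over $i_2$, and the triangle inequality to the sums over $i_3,\dots,i_k$. This gives $\|v_i(x)\|_8\le Cw(h)N^{k-3/2}$, and hence the same bound for $\|\mu_i^{(1)}v_i\|_8$.

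Given the other copies, the vectors $\mu_i^{(1)}v_i$ are independent and centered. Symmetrize, and use $\|\sum_i\varepsilon_ib_i\|_8\le C\sqrt L(\sum_i|b_i|^2)^{1/2}$ for fixed $b_i\in\R^d$. We obtain
\[
\|D_k\|_8\le Cw(h)\sqrt L\,N^{k-1}.
\]
Part (i) now follows from the Hoeffding decomposition and $L\le n$.

For part (ii), expand $\theta(G)=\sum_k\binom rk\{(G-F)^k\times F^{r-k}\}h$, and note that $\Xi(G-F)=\sum_i\mu_i$. In the $k$-th power of this sum, at most $CN^{k-1}$ terms have a repeated index, and each contributes at most $Cw(h)$ in $L^8$. Since $\Xi$ is independent of $G$ and $\|\Xi^k\|_8\ge N^k$, the displayed bounds follow. For the last claim, apply them to the symmetrization of $\varphi$, for which $w\le C\sqrt L$.
\end{proof}

\subsection{A nested soft maximum}

\begin{lem}\label{lem:cover}
Let $T\subset\R^m$ be finite, with diameter at most $t$ in the maximum norm. Suppose that, for some $u>0$,
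\[
\E\max_{a\in T}\sum_{l=1}^k\varepsilon_la(i_l)\le u\sqrt k\qquad\text{for all $k$ and all } i_1,\dots,i_k\le m.
\]
Put $k=\min\{m,\lceil(256u/t)^2\rceil\}$. Then $T$ can be partitioned into at most $\exp\{Ck\log^2(em/k)\}$ sets of diameter at most $t/2$.
\end{lem}

\begin{proof}
If $k=m$, halve the range of each coordinate. Suppose that $k<m$. For each $k$-element set $I$ of coordinates, choose at most $128^k$ elements of $T$ that approximate every element of $T$ on $I$ within $t/128$. Let $T'$ be the union of these choices, so that $\#T'\le(128em/k)^k$.

Fix $a\in T$ and a probability $Q$ on $\{1,\dots,m\}$. Draw $i_1,\dots,i_k$ independently from $Q$. By symmetrization and the contraction principle,
\[
\E\max_{a'\in T}\Big\{\sum_iQ(i)|a(i)-a'(i)|-\frac1k\sum_l|a(i_l)-a'(i_l)|\Big\}\le\frac{2u}{\sqrt k}\le\frac t{128}.
\]
Fix a draw for which the maximum is at most $t/128$, and take $a'\in T'$ within $t/128$ of $a$ at the drawn coordinates. Markov's inequality gives
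\begin{equation}\label{eq:weak}
Q\{i:|a(i)-a'(i)|>t/4\}\le1/16.
\end{equation}

Choose $a_1,a_2,\ldots\in T'$ successively as follows. Let $b_l(i)$ count the $s\le l$ with $|a(i)-a_s(i)|>t/4$, and let $a_{l+1}$ satisfy (\ref{eq:weak}) for $Q(i)\propto4^{b_l(i)}$. Then $\sum_i4^{b_l(i)}\le m(19/16)^l$, so at most $m(19/32)^l$ coordinates have $b_l(i)\ge l/2$. This number is at most $k$ for an odd $l\le C\log(em/k)$ that does not depend on $a$. Outside a set $I'$ of $k$ coordinates, $a$ is then within $t/4$ of the coordinatewise median of $a_1,\dots,a_l$.

Label $a$ by $(a_1,\dots,a_l)$, by $I'$, and by the half of the range in which $a(i)$ lies for each $i\in I'$. Vectors with the same label are within $t/2$ of each other. There are at most $(\#T')^l(2em/k)^k$ labels.
\end{proof}

Write $\partial_z$ for the derivative in the direction $z\in\R^d$.

\begin{lem}\label{lem:smooth}
Let $v:S\to\R^d$ be bounded with $w(v)>0$, and let $x_1,\dots,x_m\in S$ with $m\ge L$. Put $\lambda=\log(em/L)$. For all $b\in\R^d$ and $\kappa>0$ there is a smooth convex function $f$ on $\R^d$, with bounded derivatives of every positive order, such that
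\begin{align}
0\le f(u)-|u-b|&\le C\kappa^{-1}w(v)\sqrt L\,\lambda,\label{eq:approx}\\
|\partial_z^3f(u)|&\le\kappa\,\partial_z^2f(u)\label{eq:sc}
\end{align}
for all $u\in\R^d$ and $z\in\{v(x_1),\dots,v(x_m)\}$.
\end{lem}

\begin{proof}
Let $J$ index the $2d$ signed coordinates, so that $|u-b|=\max_{j\in J}(u_j-b_j)$. Attach to $j$ the vector $(v_j(x_i))_{i\le m}$, and measure diameters of subsets of $J$ through these vectors. Write $w=w(v)$ and $t_s=2^{1-s}w$. Define $s_1\in\R$ by $2^{s_1}=\sqrt L/\lambda$, and let $s_*$ be the least nonnegative integer that is at least $s_1$.

We build a tree with root $J$ at level 0, in which cells at level $s$ have diameter at most $t_s$ and at most $e^{H_s}$ children. For $s<s_*$, split each cell by Lemma \ref{lem:cover} with $u=2w$. Here $4^s\le k\le C4^s$ and $\log(em/4^s)\le C\lambda(1+s_1-s)$. So we may take
\[
H_s=C4^s\lambda^2(1+s_1-s)^2.
\]
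At level $s_*$ split each cell into singletons, and take $H_{s_*}=L$. Then $H_{s_*}t_{s_*}\le2w\sqrt L\lambda$, and for $s<s_*$ we have $H_st_s\le Cw\sqrt L\lambda\,2^{s-s_1}(1+s_1-s)^2$. Therefore
\[
D:=\sum_{s=0}^{s_*}\sqrt{H_st_s}\quad\text{satisfies}\quad D^2\le Cw\sqrt L\,\lambda.
\]

Set $\beta_s=\kappa\sqrt{H_s/t_s}/(3D)$. At the leaves put $f_{\{j\}}(u)=u_j-b_j$. For a cell $A$ at level $s$, put
\[
f_A=\beta_s^{-1}\log\sum_{B\text{ child of }A}\exp(\beta_sf_B).
\]
Let $f$ be the function at the root. It is smooth and convex with bounded derivatives. Also $0\le f(u)-|u-b|\le\sum_sH_s/\beta_s=3D^2/\kappa$, which is (\ref{eq:approx}).

Let primes denote derivatives along $z=v(x_i)$, and let $\langle\cdot\rangle$ average over the children $B$ of $A$ with weights $\exp\{\beta_s(f_B-f_A)\}$. With $\Delta_B=f_B'-f_A'$, differentiation gives
\[
f_A'=\langle f_B'\rangle,\qquad f_A''=\langle f_B''\rangle+\beta_s\langle\Delta_B^2\rangle,\qquad
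f_A'''=\langle f_B'''\rangle+3\beta_s\langle\Delta_Bf_B''\rangle+\beta_s^2\langle\Delta_B^3\rangle.
\]
Both $f_A'$ and $f_B'$ are convex combinations of the numbers $v_j(x_i)$, $j\in A$. Hence $|\Delta_B|\le t_s$. So if $|f_B'''|\le\kappa'f_B''$ for all children, then $|f_A'''|\le(\kappa'+3\beta_st_s)f_A''$. Since $3\sum_s\beta_st_s=\kappa$, induction from the leaves proves (\ref{eq:sc}).
\end{proof}

In the next proposition $\nu$ is one of four measures on $\R$: the point mass at 1, the standard normal law, the centered Laplace law of variance one, or $s^{-1}e^{-s}ds$ on $(0,\infty)$. Each satisfies $\int s^2d\nu=1$ and $\int s^2e^{|s|/2}d\nu\le C$.

\begin{prop}\label{prop:levy}
Let $v:S\to\R^d$ be bounded and let $x_1,\dots,x_m\in S$ with $m\ge L$. Let $\zeta_i$ be independent centered infinitely divisible variables with L\'evy measures $\alpha_i\nu$ and no Gaussian part. Put $M=\sum_i\alpha_i$. Then, for all $b\in\R^d$,
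\[
\bigg|\E\Big|\sum_i\zeta_iv(x_i)-b\Big|-\E\Big|\sum_i\sqrt{\alpha_i}\,e_iv(x_i)-b\Big|\bigg|\le Cw(v)\sqrt M\Big(\frac LM\Big)^{1/4}\log^{1/2}\frac{em}L.
\]
\end{prop}

\begin{proof}
Let $\kappa=(L/M)^{1/4}\log^{1/2}(em/L)$. If $\kappa>1/4$ or $w(v)=0$, the claim follows from (\ref{eq:type}). Otherwise take $f$ from Lemma \ref{lem:smooth}. For $z=v(x_i)$, (\ref{eq:sc}) and Gronwall's inequality give
\[
e^{-\kappa|s|}\partial_z^2f(u)\le\partial_z^2f(u+sz)\le e^{\kappa|s|}\partial_z^2f(u).
\]
Put $\sigma_\pm^2=\int s^2e^{\pm\kappa|s|}d\nu=1+O(\kappa)$ and
\[
I_z(u)=\int\{f(u+sz)-f(u)-s\partial_zf(u)\}\,\nu(ds).
\]
Taylor's formula yields $\sigma_-^2\partial_z^2f\le2I_z\le\sigma_+^2\partial_z^2f$.

Let $V_t$ be a L\'evy process with $V_1=\sum_i\zeta_iv(x_i)$, and let $B_t$ be an independent Brownian motion with $B_1=\sum_i\sqrt{\alpha_i}e_iv(x_i)$. Then
\[
\frac d{dt}\E f(V_t+\sigma B_{1-t})=\sum_i\alpha_i\,\E\Big[\Big(I_{v(x_i)}-\frac{\sigma^2}2\partial^2_{v(x_i)}f\Big)(V_t+\sigma B_{1-t})\Big].
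\]
This is nonnegative for $\sigma=\sigma_-$ and nonpositive for $\sigma=\sigma_+$. Hence
\[
\E f(\sigma_-B_1)\le\E f(V_1)\le\E f(\sigma_+B_1).
\]
By (\ref{eq:approx}) and $\E|B_1|\le w(v)\sqrt M$, the difference to be bounded is at most
\[
Cw(v)\{\kappa\sqrt M+\kappa^{-1}\sqrt L\log(em/L)\}=2Cw(v)\kappa\sqrt M.\qedhere
\]
\end{proof}

\subsection{Proof of results in Section \ref{sec:GA}}

Proposition \ref{prop:levy} depends on the number $m$ of support points. We remove this dependence by iteration. Let $\psi(x)=x^{1/4}\log^{1/2}(e/x)$ for $0<x\le1$.

\begin{prop}\label{prop:clt}
Let $Z_i$ be iid from $F$, and let $v$ be bounded with $Fv=0$. Let $\omega_i$ be iid multipliers, independent of the $Z_i$, whose law is one of the three probability measures $\nu$ above. For $N\ge L$,
\[
\bigg|\E\Big|N^{-1/2}\sum_{i=1}^N\omega_iv(Z_i)\Big|-\E|N(0,\Cov_Fv)|\bigg|\le Cw(v)\psi(L/N).
\]
\end{prop}

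\begin{proof}
Write $w=w(v)$, $S_k=\sum_{i\le k}\omega_iv(Z_i)$ and $b_k=\E|S_k|/\sqrt k$. Write $a_k$ for $b_k$ when the multipliers are Gaussian.

Let $m=\lceil2N^2/L\rceil$. Take independent Poisson variables $K_1,\dots,K_m$ of mean $N/m$ and independent copies $\omega_{il}$ of $\omega_1$. Put
\[
\zeta_i=\sum_{l\le K_i}\omega_{il}-(N/m)\E\omega_1,\qquad V=\sum_{i\le m}\zeta_iv(Z_i).
\]
Apply Proposition \ref{prop:levy} conditionally on the $Z_i$, with $\alpha_i=N/m$. Since $\log(em/L)\le C\log(eN/L)$, we get
\[
\big|\E|V|/\sqrt N-a_m\big|\le Cw\psi(L/N).
\]

Write $\zeta_i=\mathbf 1\{K_i=1\}\omega_{i1}+c_i$. Since $K_i^2\mathbf 1\{K_i\ge2\}\le2K_i(K_i-1)$, we have $\E c_i^2\le C(N/m)^2$. By (\ref{eq:type}), $\E|\sum_ic_iv(Z_i)|\le Cw\sqrt L$.

The rest of $V$ has the law of $S_K$, where $K=\#\{i:K_i=1\}$ is independent of the summands. This $K$ is binomial with mean $Ne^{-N/m}$, so $\E|K-N|\le\sqrt N+L$. By (\ref{eq:type}) again, $\E|S_K-S_N|\le Cw(N^{1/4}+\sqrt L)$. Altogether,
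\[
|b_N-a_m|\le Cw\psi(L/N).
\]

Apply this along $N_0=N$, $N_{l+1}=\lceil2N_l^2/L\rceil\ge2N_l$, using Gaussian multipliers after the first step. As $\psi(tx)\le\psi(t)\psi(x)\le Ct^{1/5}\psi(x)$, the errors sum to at most $Cw\psi(L/N)$. Finally, $a_k\to\E|N(0,\Cov_Fv)|$ as $k\to\infty$, by the central limit theorem in the fixed space $\R^d$ and uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GA}]
The first term is bounded by Lemmas \ref{lem:width} and \ref{lem:lin}(i), together with Proposition \ref{prop:clt} for $v=g_F$ and $\omega_i=1$.

For the second term, let $\Lambda(t)=\E_e|n^{-1/2}\sum_it_ie_ig_F(X_i)|$ and $\tilde\gamma=\Lambda(1,\dots,1)$. Apply Lemma \ref{lem:lin}(i) to $h$ and, if $r\ge2$, conditionally on $X_i$ to the kernel $h(X_i,\cdot)$, whose $w$ is at most $w(h)$. This gives $\|\hat g_i-g_F(X_i)\|_2\le C\gamma_*/\sqrt n$. By the Gaussian maximal inequality, $\E|\hat\gamma_n-\tilde\gamma|\le C\gamma_*\sqrt\eta$. By Proposition \ref{prop:clt}, $|\E\tilde\gamma-\gamma(F)|\le C\gamma_*\varpi_{1,n}$.

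It remains to bound the variance of $\tilde\gamma$. The function $\Lambda$ is convex, positively homogeneous, and even in each argument. Let $\tilde\gamma_i$ be its value when $t_i=0$ and the other arguments equal 1. Then $0\le\tilde\gamma-\tilde\gamma_i\le C\gamma_*/\sqrt n$. Convexity gives $\sum_i\tilde\gamma_i\ge(n-1)\tilde\gamma$, so $\sum_i(\tilde\gamma-\tilde\gamma_i)\le\tilde\gamma\le C\gamma_*$. The Efron--Stein inequality yields
\[
\mathrm{Var}(\tilde\gamma)\le\E\sum_i(\tilde\gamma-\tilde\gamma_i)^2\le C\gamma_*^2n^{-1/2}.
\]
Since $n^{-1/4}\le\varpi_{1,n}$, the proof is complete.
\end{proof}

\subsection{Proof of results in Section \ref{sec:eff}}

We first describe the posterior. Draw $G$ as in (\ref{eq:prior}), with $L\le N\le n$. Generate the sample as $X_k=Z_{J_k}$, where, given $\pi$ and the $Z_i$, the labels $J_k$ are iid with law $\pi$. Let $\cD$ be the $\sigma$-field generated by all the $Z_i$ and $J_k$. Every estimator is $\cD$-measurable.

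Given $\cD$, the vector $\pi$ is Dirichlet with parameters $\alpha_i=1+\#\{k:J_k=i\}$, which sum to $M=n+N$. Write
\[
g=g_F,\qquad\bar\pi_i=\alpha_i/M,\qquad\bar g=\sum_i\bar\pi_ig(Z_i)=\E[Gg\mid\cD],\qquad z_i=g(Z_i)-\bar g.
\]
Let $\chi$ be a Gamma$(M)$ variable independent of everything else. Given $\cD$, the variables $\chi_i=\chi\pi_i$ are independent Gamma$(\alpha_i)$, with L\'evy measures $\alpha_is^{-1}e^{-s}ds$. Since $\sum_i\alpha_iz_i=0$,
\begin{equation}\label{eq:post}
\chi\,(Gg-\bar g)=V:=\sum_i(\chi_i-\alpha_i)z_i.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Take $N=\lceil n\eta^{1/3}\rceil$.

{\bf Step 1: the posterior risk of the linear part.} For $a\in\R^d$, let $\rho(a)=\E[|Gg-\bar g-a|\mid\cD]$. By Jensen's inequality, $\rho(a)\ge|a|$. By (\ref{eq:post}) and the independence of $\chi$,
\[
M\rho(a)=\E[|V-\chi a|\mid\cD]\ge\E[|V-Ma|\mid\cD]-\sqrt M\rho(a).
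\]
Apply Proposition \ref{prop:levy} with $m=N$ and $v=g-\bar g$, for which $w(v)\le C\gamma_*$. A shift cannot decrease the expected norm of a symmetric vector. Therefore
\begin{equation}\label{eq:step1}
(\sqrt M+1)\inf_a\rho(a)\ge\E_e\Big|\sum_i\sqrt{\bar\pi_i}\,e_ig(Z_i)\Big|-|\bar g|-C\gamma_*\varpi_{1,n}.
\end{equation}

{\bf Step 2: averaging.} Lemma \ref{lem:lin}(ii) gives $\E|\bar g|\le C\gamma_*/\sqrt N$. Next,
\[
\E\sum_i(\sqrt{\bar\pi_i}-\sqrt{\pi_i})^2\le\E\sum_i\frac{\mathrm{Var}(\pi_i\mid\cD)}{\bar\pi_i}\le\frac NM,\qquad
\E\sum_i\big(\sqrt{\pi_i}-\sqrt{\xi_i/N}\big)^2\le\E\Big(1-\frac\Xi N\Big)^2=\frac1N.
\]
By the definition of $w(g)$, replacing $\bar\pi_i$ by $\xi_i/N$ in the first term on the right of (\ref{eq:step1}) changes its expectation by at most $C\gamma_*\eta^{1/6}$.

The variables $\sqrt{\xi_i}e_i$ are iid Laplace with variance one. So Proposition \ref{prop:clt} applies, with $\psi(L/N)\le C\varpi_{2,n}$. Also $\sqrt n/(\sqrt M+1)\ge1-C\eta^{1/3}$. Hence
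\[
\sqrt n\,\E\inf_a\rho(a)\ge\gamma(F)-C\gamma_*\varpi_{2,n}.
\]
By Lemma \ref{lem:lin}(ii), the nonlinear part of $\theta(G)$ costs at most $C\gamma_*\sqrt{nL}/N\le C\gamma_*\eta^{1/6}$ on this scale. Thus $\rho_*=\inf_a\E[|\theta(G)-a|\mid\cD]$ satisfies
\begin{equation}\label{eq:bayes}
\sqrt n\,\E\rho_*\ge\gamma(F)-C\gamma_*\varpi_{2,n}.
\end{equation}

{\bf Step 3: restriction to the neighborhood.} Let $E$ be the event that $G\notin\cN(F,\varphi,\eta^{1/4})$. By Lemma \ref{lem:lin}(ii) and Markov's inequality,
\[
\Prob(E)\le C(L/N)^4\eta^{-2}\le C\eta^{2/3}.
\]
Put $D=|\theta(G)-\theta(F)|$, $\bar D=\E[D\mid\cD]$ and $\tau=\Prob(E\mid\cD)$. For an estimator $\hat\theta$, let $\hat\rho=\E[|\hat\theta-\theta(G)|\mid\cD]$. Then $|\hat\theta-\theta(F)|\le\hat\rho+\bar D$ and $\rho_*\le\min(\hat\rho,\bar D)$. It follows that
\begin{align*}
\E[|\hat\theta-\theta(G)|\mathbf 1_{E^c}\mid\cD]&\ge\hat\rho-\tau(\hat\rho+\bar D)-\E[D\mathbf 1_E\mid\cD]\\
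&\ge\rho_*-2\tau\bar D-\E[D\mathbf 1_E\mid\cD].
\end{align*}
The expectation of the left side is at most the maximal risk of $\hat\theta$ over the neighborhood. By the Cauchy--Schwarz inequality, the two subtracted terms have total expectation at most
\[
3\Prob(E)^{1/2}\|D\|_2\le C\gamma_*\eta^{1/3}N^{-1/2}\le C\gamma_*\eta^{1/6}n^{-1/2}.
\]
Together with (\ref{eq:bayes}), this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For a distribution $Q$, put $[v]_Q=\E|N(0,\Cov_Qv)|$. This is the expected norm of a $Q$-Brownian bridge evaluated at $v$, so it is a seminorm that vanishes on constants. By the central limit theorem, $[v]_Q\le Cw(v)$.

We first compare $\gamma_*$ with $\gamma(\cP)$. Fix $Q$ and let $G_t=(1-t)F+tQ$. For $t\in[\delta/4,\delta/2]$ we have $G_t\in\cP$ and $\Gamma(G_t)\succeq t\,\Cov_Q(g_{G_t})$. Hence $[g_{G_t}]_Q\le2\delta^{-1/2}\gamma(\cP)$. Modulo constants, $g_{G_t}$ is a polynomial in $t$ of degree at most $r-1$. Evaluate it at $t=1$ by Lagrange interpolation from $r$ equally spaced points of this interval. Since $[g_{G_1}]_Q=\gamma(Q)$ and $Q$ is arbitrary, we obtain
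\begin{equation}\label{eq:remez}
\gamma_*\le C\delta^{1/2-r}\gamma(\cP).
\end{equation}
The upper bound follows from (\ref{eq:remez}) and Theorem \ref{thm:GA}.

For the lower bound we may assume $\delta^{-r}\varpi_{2,n}\le1$, so that $\delta\ge\eta^{1/6}$. Put $t=\eta^{1/4}/\delta\le1$. Given $G\in\cP$, let $G'=(1-t)G+tF$. Then $\cN(G',\varphi,\eta^{1/4})\subset\cP$. By Lemma \ref{lem:width},
\[
\gamma(G')\ge\sqrt{1-t}\,[g_{G'}]_G\ge\gamma(G)-Ct\gamma_*.
\]
Apply Proposition \ref{prop:local} at $G'$ and take the supremum over $G$. This gives
\[
\sqrt n\,R_n(\cP)\ge\gamma(\cP)-C\gamma_*(\varpi_{2,n}+t).
\]
Since $\delta^{1/2}t\le\eta^{1/6}$, inequality (\ref{eq:remez}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Here $U_n=\bar X$.

(i) Let $\kl(a,\mu)$ be the Kullback--Leibler divergence between the laws on $\{-1,1\}$ with means $a$ and $\mu$. Fix $c'>c$. By Chernoff's bound, with probability at least $1-2de^{-nc'}$ every $\theta_j$ lies in the interval $\{\mu:\kl(\bar X_j,\mu)\le c'\}$.

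If $\mu$ and $\mu'$ both lie in such an interval, Jensen's inequality shows that the corresponding laws have Hellinger affinity at least $e^{-c'}$. Their total variation distance $|\mu-\mu'|/2$ is therefore at most $(1-e^{-2c'})^{1/2}$. Estimate each $\theta_j$ by the midpoint of its interval, and let $c'\downarrow c$. This gives $\limsup R_n(\cP)\le s:=(1-e^{-2c})^{1/2}$. Also $\gamma_*/\sqrt n\to\sqrt{2c}>s$.

Next, $\kl(0,s)=c$, and at $(0,s)$ we have
\[
(\partial_a+\partial_\mu)\kl=\frac s{1-s^2}-\operatorname{artanh}s>0.
\]
Hence there are $-1<a<\mu<1$ with $\mu-a>s$ and $\kl(a,\mu)<c$. Take independent coordinates with mean $\mu$. By Cram\'er's theorem, $\min_j\bar X_j\le a$ with probability tending to one. So $\liminf R_n^U(\cP)\ge\mu-a>s$.

(ii) Since $F$ is a product measure, $\sum_j\theta_j(G)^2/2\le\mathrm{KL}(G\|F)\le n$ for $G\in\mathcal K$. So $I=\{j:|\theta_j(G)|>n^{-1/2}\}$ has at most $2n^2$ elements. Soft-threshold $\bar X$ at $\tau=\frac12\sqrt{2L/n}$, and put $D=\bar X-\theta(G)$. The error is at most $\tau+|D_j|$ for $j\in I$, and at most $(|D|-\tau)_++2n^{-1/2}$ for $j\notin I$. The risk is therefore at most
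\[
\tau+\E(|D|-2\tau)_++\E\max_{j\in I}|D_j|+2n^{-1/2}\le\tau+C\sqrt{(\log n)/n},
\]
by Hoeffding's inequality. Finally, $\gamma(F)\sim\sqrt{2L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Constants may now depend on $\underline b$. Write $\ell=\log(nd)$ and $\varpi=\varpi_{3,n}$. We may assume that $\varpi$ is below a small constant.

We use the following consequence of the central limit theorem and the Gaussian comparison inequality of \cite{cckk}; see \cite[Theorem 3.1 and Proposition 3.2]{review}. Let $T$ be $M^{-1/2}$ times a sum of $M\in[n,2n]$ independent centered vectors whose coordinates have $\psi_1$ norms at most $C$. Let $\Delta$ be the largest absolute entry of $\Cov(T)-\Gamma(F)$. Then
\begin{equation}\label{eq:cckk}
\sup_{A\in\cA}|\Prob(T\in A)-\Prob(Y_F\in A)|\le C(\ell^5/n)^{1/4}+C\ell\sqrt\Delta.
\end{equation}
(The bound is trivial if $\Delta>\underline b/2$.) We also use Nazarov's inequality \cite[Proposition 3.1]{review}: moving all faces of a hyperrectangle by at most $u$ changes its probability under $Y_F$ by at most $Cu\sqrt\ell$. Call a random vector {\it negligible} if its norm is at most $Cn^{-1/6}\sqrt\ell$ with probability at least $1-C\varpi$. Adding a negligible vector to $T$ adds at most $C\varpi$ to the bound (\ref{eq:cckk}). The same holds, in expectation, for conditional distributions.

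For (iii), apply (\ref{eq:cckk}) to $n^{-1/2}\sum_ig_G(X_i)$, for which $\Delta\le Cn^{-1/3}$. By Lemma \ref{lem:lin}(i) and $w(h)\le C\sqrt\ell$, the remainder has expected norm at most $C\ell/\sqrt n$. It is negligible by Markov's inequality.

For (i) and (ii), take $N=\lceil n^{5/6}\rceil$ in (\ref{eq:prior}). Given $\cD$, the vector $V$ in (\ref{eq:post}) is distributed as a sum of $M$ independent terms, each a centered standard exponential variable times some $z_i$. Here $|z_i|\le4r$. The conditional covariance of $V/\sqrt M$ is
\[
\E[G(gg^\top)\mid\cD]-\bar g\bar g^\top.
\]
Lemma \ref{lem:lin}(ii) gives $\E\Delta\le C\sqrt{\ell/N}$. So for $T=V/\sqrt M$, the conditional version of (\ref{eq:cckk}) has a right side with expectation at most $C(\ell^5/N)^{1/4}\le C\varpi$.

Put $\bar\theta=\theta(F)+\bar g$. By (\ref{eq:post}),
\[
\sqrt n(\theta(G)-\bar\theta)=\frac V{\sqrt M}+\Big(\frac{\sqrt{nM}}\chi-1\Big)\frac V{\sqrt M}+\sqrt n\{\theta(G)-\theta(F)-Gg\}.
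\]
By Chebyshev's inequality, $|\sqrt{nM}/\chi-1|\le Cn^{-1/6}$ with probability at least $1-n^{-2/3}$. By the approximation just proved, $|V|/\sqrt M\le C\sqrt\ell$ with probability at least $1-C\varpi$. So the second term is negligible. The third has expected norm at most $C\sqrt n\,\ell/N\le C\ell n^{-1/3}$, so it is negligible too. Hence
\begin{equation}\label{eq:bvm}
\E\sup_{A\in\cA}\big|\Prob\{\sqrt n(\bar\theta-\theta(G))\in A\mid\cD\}-\Prob(Y_F\in A)\big|\le C\varpi.
\end{equation}

The vector $W=\sqrt n(\hat\theta-\bar\theta)$ and the half-widths $\hat t$ are $\cD$-measurable. Applying (\ref{eq:bvm}) to $A-W$ gives the inequality in (i) under the prior (\ref{eq:prior}). Applying it to $\prod_j[-\hat t_j,\hat t_j]-W$ and using Anderson's inequality gives the inequality in (ii).

Finally, Lemma \ref{lem:lin}(ii) gives $\Prob(G\notin\cN)\le C\ell n^{2/3}/N\le C\varpi$. Let $\Pi$ be the prior conditioned on $G\in\cN$. This changes the joint law of $G$ and the sample by at most $C\varpi$ in total variation, so both inequalities hold under $\Pi$.
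\end{proof}

\subsection{Proof of results in Section \ref{sec:app}}

\begin{proof}[Proof of Corollary \ref{cor:local}]
We have $\gamma_*\le C\sqrt L\le C\gamma(F)/c$. By \cite{chatterjee}, the expected maximum norms of two centered Gaussian vectors differ by at most $C\sqrt{\Delta L}$ if their covariances differ entrywise by at most $\Delta$. Hence $\gamma(\cN)\le\gamma(F)+C\sqrt{\delta L}$. Apply Theorem \ref{thm:GA} and Proposition \ref{prop:local}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
Denote the norm by $\|\cdot\|$ and fix $\epsilon\in(0,1)$. Take a net of the dual unit ball, or a pair of nets of the Euclidean sphere in the matrix case. This gives a linear map $A$ into $\R^d$ with $(1-\epsilon)\|x\|\le|Ax|\le\|x\|$ and $\log d\le Cp\log(e/\epsilon)$.

Any estimator $\hat\theta$ yields the estimator $A\hat\theta$ of $A\theta$, with no larger loss. Also $\|U_n-\theta\|\le|AU_n-A\theta|/(1-\epsilon)$. Apply Theorem \ref{thm:minimax} to the kernel $Ah$. Let $n\to\infty$ and then $\epsilon\to0$.
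\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bands}]
Theorem \ref{thm:conv}(ii) gives $1-\alpha-o(1)\le1-\alpha'+\alpha'\,\Prob_\Pi\{\hat t>c_F(\alpha')\}$.
\end{proof}

\end{document}
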